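# Sharing a point among k-tours: a tight square-root-of-logarithm bound for fixed k

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a shortest cover of a multiset of points in the plane by tours, each of which leaves a common source and serves at most $k$ points. We ask how many tours can serve both a given location $p$ and some other location. Let $\Phi$ be the distance from $p$ to the source, divided by the distance from $p$ to the nearest other location or source. For $k\le 3$ the number of such tours is bounded by a constant. For each fixed $k\ge4$ its worst-case value is $\Theta(\sqrt{\log\Phi})$. When $\Phi$ is large in terms of $k$, the hidden factor is $2^{k/4}$ up to a polynomial in $k$, and it is $2^{(d-1)k/4}$ in any fixed dimension $d\ge2$. The upper bound proves a conjecture of Asano, Katoh, Tamaki and Tokuyama on optimal covers of their polar grid. It fails in metrics arbitrarily close to that of a line.

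## 1 Introduction

An instance of the Euclidean *$k$-tour cover problem* consists of an integer $k\ge2$, a source $s\in\mathbb R^d$, and $n$ nodes placed in $\mathbb R^d\setminus\{s\}$. A point that carries one or more nodes is a *location*. A *$k$-tour* is a closed route through $s$ that visits at most $k$ nodes. A *cover* is a set of $k$-tours that visits each node exactly once, and it is *optimal* if its total length is minimum. We say that a tour is *shared at* a location $p$ if it visits a node at $p$ and a node elsewhere.

In the language of vehicle routing, a location is a customer whose integer demand may be split among vehicles of capacity $k$. A tour that serves $p$ is either shared at $p$ or is a direct trip to $p$. One expects a large customer to be served almost entirely by direct trips, and a common heuristic schedules such trips first [ASS06]. The number of shared tours measures how much demand must be held back if this is to lose nothing. For $k=2$, every demand can be reduced to at most one unit [AMS05].

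For larger $k$, the bounds known to us concern all $m$ locations together. The exchange argument of Dror and Trudeau [DT90] gives an optimal cover in which fewer than $m$ tours visit more than one location. Adamaszek, Czumaj and Lingas [ACL10, Theorem 6] use this bound in their approximation scheme to reduce each demand to at most $km$.

Asano, Katoh, Tamaki and Tokuyama [AKTT96] studied the question for their alternative to the approximation scheme of Haimovich and Rinnooy Kan [HR85]. To obtain relative error $\epsilon$, they move the nodes to a *polar grid* around $s$. This grid is formed by circles of radii $(1-\delta)^i$ and rays at angular spacing $\delta=\epsilon/4k$. Call an edge *lateral* if it is not incident to $s$. Their characterization lemma states that, for fixed $k$ and $\epsilon$, every optimal cover on a grid of $m$ points has $O(m)$ lateral edges of positive length. In their Remark 2 they conjecture that each individual grid point is incident to $O(1)$ such edges. The number of these edges at $p$ lies between the number of tours shared at $p$ and $k$ times that number.

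This suggests a question about arbitrary point sets: what controls the number of tours shared at one location? The answer is the ratio
$$\Phi(p)=\frac{|s-p|}{\min_x |x-p|},$$
where $x$ ranges over the source and the locations other than $p$. A bound of $O(1)$, as for the degree of a minimum spanning tree, is correct only for $k\le3$. For every fixed $k\ge4$ and $d\ge 2$, we show that the worst case is $\Theta(\sqrt{\log\Phi(p)})$, however many nodes there are. For large $\Phi(p)$ we also determine the dependence on $k$ up to a polynomial factor.

It follows that the conjecture is true, and that for fixed $k\ge4$ its best constant is $\Theta(\sqrt{\log(1/\epsilon)})$. For fixed $k$, the demand to be held back at a grid point thus drops from the $O(\epsilon^{-2}\log(n/\epsilon))$ of [ACL10] to $O(\sqrt{\log(1/\epsilon)})$.

Our proofs borrow two operations from the treatment of $k=3$ in [AKTT96]: regrouping the halves of tours that meet at $p$, and trading a node at $p$ for a node elsewhere. We measure edges by the regret distance used by Friggstad and Swamy [FS14], rooted here at $p$ instead of the source.

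## 2 An upper bound for Euclidean covers

Throughout, $d\ge2$ is fixed and logarithms are to base 2. Hidden constants depend only on $d$, unless $k$ is said to be fixed. This section proves the following theorem.

**Theorem 2.1** *In every optimal cover of an instance in $\mathbb R^d$, the number of tours shared at a location $p$ is at most*
$$k^{O(1)}\,2^{(d-1)k/4}\sqrt{\log\Phi(p)}\;+\;2^{O(k)}.$$
*For $k\le3$ it is $O(1)$.*

### 2.1 Overview of the proof

We assign to each shared tour a *bend*, which measures how far it is from a straight round trip between $s$ and $p$. Two exchanges then work against each other.

If many tours have about the same bend, then many of them leave $p$ in nearly the same direction. The others can pick up the first few nodes of the tour that turns earliest. For fixed $k$, this shows that $O(\ell)$ tours have bend above $2^{-\ell}$.

Tours of bend below $2^{-\ell}$ run very close to each other. If $k$ of them have nodes whose distances from $p$ agree up to a factor of about $2^\ell$, one tour can fill up with these nodes and turn back before reaching $p$. Hence there are $O(1+\ell^{-1}\log\Phi(p))$ such tours. Balancing the two bounds gives the square root.

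### 2.2 Strands and their bend

Fix an optimal cover and put the origin at $p$. In this section, "tour" means a tour of this cover that is shared at $p$. Nodes at $p$ are called *copies*. We may assume that the copies in each tour are consecutive, since moving one next to another does not increase the length. Each tour then consists of two paths from $p$ to $s$, its *strands*. Copies are not counted as nodes of a strand.

When modifying the cover, we regard a tour as a closed curve through $s$ together with at most $k$ nodes on it. Short-cutting turns this into a $k$-tour that is no longer. A node at distance $t$ from a curve can be added to it by a detour of length $2t$.

One curve through $p$ can *hand over* a node to another and take a copy in return. The copy costs nothing, and both curves keep their number of nodes. Since every tour owns a copy, a collection of handovers is feasible whenever no tour is handed more than one node.

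For $a\ne p$, we call $|a|$ its *radius* and $\hat a=a/|a|$ its *direction*. In this section, distances between directions are Euclidean. Put
$$e(a,b)=|a|+|a-b|-|b|\ \ge 0.$$
The law of cosines gives
$$|a||b|\,|\hat a-\hat b|^2=e(a,b)\bigl(e(a,b)+2|b|-2|a|\bigr),\tag{1}$$
and hence
$$e(a,b)\le\frac{|a|\,|\hat a-\hat b|^2}{2(1-|a|/|b|)}\qquad\text{if }0<|a|<|b|.\tag{2}$$
Note that $e(p,b)=0$. The triangle inequality gives
$$|a-b|\le\bigl||a|-|b|\bigr|+\min(|a|,|b|)\,|\hat a-\hat b|.\tag{3}$$

For a strand $p,v_1,\dots,v_\nu,v_{\nu+1}=s$, where $\nu\le k-1$, write
$$r_i=|v_i|,\qquad u_i=\hat v_i,\qquad R_i=\max(r_1,\dots,r_i),\qquad e_i=e(v_i,v_{i+1}).$$
Deleting $v_1,\dots,v_j$ shortens the strand by exactly $e_1+\dots+e_j$. The *bend* of the strand is the least $\gamma\ge0$ such that $e_i\le\gamma^2R_i$ for all $i\le\nu$. The bend of a tour is the larger of the bends of its strands. Set
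$$\eta=\frac1{100k},\qquad K=\frac9\eta,$$
and call a tour *narrow* if its bend is at most $\eta^4$.

**Lemma 2.1** *Let $\gamma\le\eta^4$ and $h\le\nu+1$, and suppose that $e_i\le\gamma^2R_i$ for all $i<h$. Then $r_i\ge(1-k\gamma^2)R_i$ for $i\le h$, and for $i<h$,*
$$|u_i-u_{i+1}|^2\le2e_i\Bigl(\frac1{R_i}-\frac1{R_{i+1}}+\frac{4k\gamma^2}{R_i}\Bigr)\le4\gamma^2.$$

**Proof:** For $l<i\le h$ we have $r_l-r_{l+1}\le e_l/2\le\gamma^2R_i$. Summing from the index at which $R_i$ is attained proves the first claim. By (1),
$$|u_i-u_{i+1}|^2=2e_i\Bigl(\frac1{r_i}-\frac1{r_{i+1}}+\frac{e_i}{2r_ir_{i+1}}\Bigr).$$
Here $1/r_i\le(1+2k\gamma^2)/R_i$ and $1/r_{i+1}\ge1/R_{i+1}$. The last term in the parentheses is at most $2\gamma^2/R_i$, because $r_i,r_{i+1}\ge R_i/2$. Both inequalities follow. $\square$

Taking $h=\nu+1$, we see that the nodes of a tour of bend at most $\gamma\le\eta^4$ lie in the convex cone of directions within $2k\gamma$ of $\hat s$. The whole curve therefore lies in this cone. Any two directions in the cone are within $4k\gamma\le\eta$ of each other. Moreover, all nodes of the tour have radius at most $(1+\eta)|s|$.

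### 2.3 Turning back early

**Lemma 2.2** *Let $0<\gamma\le\eta^4$ and $0<r\le|s|$. Fewer than $k$ tours of bend at most $\gamma$ have a node with radius in $[r,\ r/(8k^2\gamma)]$.*

**Proof:** Suppose there are $k$ such tours, and mark one such node in each. Let $v$ be a marked node of largest radius and $T$ its tour. Let $x$ and $y$ be the first points of radius $r$ on the two strands of $T$. Replace the arc of $T$ from $x$ through $p$ to $y$ by the segment $xy$. This saves at least $2r-4k\gamma r$.

At most $k-1$ nodes, copies included, lay in the interior of the arc, and all have radius less than $r$. Trade each of them for the marked node of a different one of the other tours.

The new curve of $T$ contains $x$ and $v$, so it attains every radius in $[r,|v|]$. Each other tour attains every radius in $[0,r]$. Thus every traded node is within $4k\gamma|v|$ of the curve that receives it, and the detours cost at most $16k(k-1)\gamma|v|$ in total. Since
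$$4k\gamma r+16k(k-1)\gamma|v|<16k^2\gamma|v|\le2r,$$
the cover has become shorter, a contradiction. $\square$

**Lemma 2.3** *At most one narrow tour has a strand with $k/2$ or more nodes.*

**Proof:** Suppose that distinct narrow tours $T,T'$ have such strands $P,P'$. Label each node $v_i$ of these strands with its value $R_i$. Repeatedly delete the first remaining node of $P$ or of $P'$, whichever has the smaller label, until exactly $k$ nodes remain in all. Neither strand is exhausted, since each had at most $k-1$ nodes.

Let $a,a'$ be the first remaining nodes, and let $R$ be the smaller of their labels. Every deleted node has radius at most $R$. By Lemma 2.1, $|a|,|a'|\ge(1-\eta)R$. Join the remainders of $P$ and $P'$ by the edge $aa'$. By (3), the resulting $k$-tour is shorter than $P$ and $P'$ together by at least
$$(2-\eta)\min(|a|,|a'|)>R.$$

The other two strands of $T$ and $T'$ form a closed curve through $p$ and $s$. Assign to it all other nodes of $T$ and $T'$, of which there are at most $k$. For each deleted node $z$, this curve has a point of radius $\min(|z|,|s|)$. By (3) and $|z|\le(1+\eta)|s|$, that point is within $2\eta R$ of $z$. The detours therefore cost at most $4k\eta R<R$, a contradiction. $\square$

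### 2.4 A characterization of bent strands

We next show that a bent strand has an initial part whose removal saves more than nearly parallel strands would pay to serve it. The base 2 in the following lemma determines the exponent in Theorem 2.1.

**Lemma 2.4** *Let $0<\gamma\le\eta^4$ and $q\le k$. A strand with at most $q$ nodes and bend greater than $\gamma$ has an initial segment $v_1,\dots,v_j$, its* head*, and a number $\theta\in[2^{-q}\eta\gamma,\ \gamma]$ such that:*

1. *the directions $u_1,\dots,u_j$ lie in a ball of radius $\theta/2$;*
2. *deleting the head saves more than $(1+2\eta)\theta^2S_j/2$, where $S_j=R_1+\dots+R_j$.*

**Proof:** Let $h\le q$ be the first index with $e_h>\gamma^2R_h$. For $i<h$, put $x_i=S_i(1/R_i-1/R_{i+1})\ge0$. Changing the order of summation gives
$$\sum_{i<h}x_i=\sum_{l<h}R_l\Bigl(\frac1{R_l}-\frac1{R_h}\Bigr)\le h-1.$$
Hence $\sum_{i<h}\sqrt{x_i}\le h-1$ by the Cauchy–Schwarz inequality. The inequality of arithmetic and geometric means then gives $\prod_{i<h}(1+\sqrt{x_i})\le2^{h-1}$. Define
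$$\theta_1=2^{-q}\eta\gamma,\qquad\theta_{i+1}=(1+\eta)^2(1+\sqrt{x_i})\,\theta_i\quad(i<h).$$
Since $(1+\eta)^{2k}<2$, we have $\theta_h\le\eta\gamma$.

Let $j$ be the first index with
$$e_j>(1+\eta)^2\theta_j^2S_j/2.$$
The index $h$ satisfies this inequality, because its right side is then at most $k\eta^2\gamma^2R_h$. So $j$ exists and $j\le h$. With $\theta=\theta_j$, property 2 holds.

For $i<j$, Lemma 2.1 and $S_i\le kR_i$ give
$$|u_i-u_{i+1}|\le(1+\eta)\theta_i\sqrt{x_i+4k^2\gamma^2}\le(1+\eta)\theta_i(\sqrt{x_i}+\eta)\le\theta_{i+1}-\theta_i.$$
The polygonal line $u_1\cdots u_j$ thus has length at most $\theta$. It lies within $\theta/2$ of its midpoint, which proves property 1. $\square$

### 2.5 Handing over a head

Consider a family of tours, each with one head obtained from Lemma 2.4 for the same $q$ and $\gamma$. We divide it into *classes* as follows. Round each $\theta$ down to a number $\phi$ of the form $2^{-q}\eta\gamma(1+\eta/4)^i$, with $i\ge 0$ an integer. There are $O(k^2)$ such values. For each $\phi$, partition $\mathbb R^d$ into cubes of diameter $\eta\phi/4$. Two tours are in the same class if they have the same $\phi$ and the centers of their balls lie in the same cube.

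Within a class, any two directions of head nodes are at distance at most $(1+\eta/2)\phi$. Suppose that all head directions of the family lie in a spherical cap of radius $\omega\ge\gamma$. The centers lie within $\phi$ of this cap, so they occupy $O(\eta^{-d}(\omega/\phi)^{d-1})$ cubes. The number of classes is therefore at most
$$k^{O(1)}(2^q\omega/\gamma)^{d-1}.\tag{4}$$

Fix a class. The *reach* of a tour is the largest radius in its head. Let $T_0$ be a tour of the class with the smallest reach, and call this reach $\rho$. Another tour of the class is *open* to a head node $v$ of $T_0$ if it has an edge $aw$, with both ends in its head or at $p$, such that $|a|\le|v|/K$ and $|w|\ge K|v|$. By (2), inserting $v$ into this edge costs
$$e(a,v)+e(v,w)-e(a,w)\le\frac{K+1}{K-1}\Bigl(1+\frac\eta2\Bigr)^2\frac{\phi^2|v|}2\le\Bigl(1+\frac{3\eta}2\Bigr)\frac{\phi^2|v|}2.$$
The radii in the head of $T_0$ sum to at most its value $S_j$, and $S_j\ge\rho$. Comparing with property 2, we obtain the following.

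$(*)$ *Handing the head nodes of $T_0$ over to distinct tours, each open to the node it receives, saves more than $\eta\phi^2\rho/4$.*

**Lemma 2.5** *There is a number $B=k^{O(1)}2^{(d-1)k/2}$ with the following property. For every $0<\gamma\le\eta^4/2$, at most $B$ tours have bend in $(\gamma,2\gamma]$.*

**Proof:** By Lemma 2.3, after discarding one tour we may form heads with $q=k/2$. We may take $\omega=4k\gamma$ in (4), so it suffices to show that each class has fewer than $2k$ tours.

Suppose that a class has at least $2k$ tours, and let $v$ be a head node of $T_0$. We have $K^2\le1/(8k^2\eta^4)$ and $|v|/K\le|s|$. By Lemma 2.2, fewer than $k$ narrow tours have a node with radius in $[|v|/K,\ K|v|]$, and $T_0$ is one of them.

Every remaining tour of the class is open to $v$. Indeed, its reach is at least $\rho\ge|v|$, so we can take $w$ to be its first head node of radius at least $|v|$, and $a$ to be the predecessor of $w$. More than $k$ tours are thus open to each head node of $T_0$. We can choose distinct ones, and $(*)$ contradicts optimality. $\square$

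For tours that are not narrow, Lemma 2.2 is unavailable, and a class may contain no open tours. We then create some.

**Lemma 2.6** *At most $2^{O(k)}$ tours are not narrow.*

**Proof:** Form heads with $q=k$ and $\gamma=\eta^4$. By (4) with $\omega=2$, there are $2^{O(k)}$ classes. Fix one.

Call a head node of the class *near* if its radius is less than $K\rho$. Cover the ball of radius $K\rho$ by disjoint cubes of diameter $\eta^3\phi^2\rho$. Since $\phi\ge2^{-k}\eta^5$, we need only $2^{O(k)}$ cubes. A cube is *crowded* if it contains near nodes of at least $k^2$ tours. A tour of the class is *clean* if all its near nodes lie in crowded cubes. Only $2^{O(k)}$ tours of the class are not clean, so it suffices to show that fewer than $k$ are clean.

To *evict* a near node of a clean tour is to hand it over to a tour that has a node in the same cube and plays no other part in the exchange. Each exchange below starts with at most $k$ tours and makes at most $(k-1)^2$ evictions. Since $k+(k-1)^2\le k^2$, a new recipient is always available. All evictions together cost at most
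$$2k^2\eta^3\phi^2\rho<\eta\phi^2\rho/4.$$

Suppose that $k$ tours are clean. If one of them has reach less than $K\rho$, evict its entire head. By property 2, deleting this head saves more than $\phi^2\rho/2$, a contradiction.

Otherwise all of them have reach at least $K\rho$, so none is $T_0$. Assign a different one to each head node $v$ of $T_0$. In the head of the assigned tour, evict all nodes preceding the first node $w$ of radius at least $K\rho$. This tour now has the edge $pw$ and is open to $v$. By $(*)$, handing over the head of $T_0$ saves more than the evictions cost. No tour is handed more than one node, so this again contradicts optimality. $\square$

### 2.6 Counting the tours

**Proof of Theorem 2.1:** Write $\Phi=\Phi(p)$, and let $\ell$ be a positive integer. By Lemmas 2.5 and 2.6, at most $\ell B+2^{O(k)}$ tours have bend greater than $\gamma=2^{-\ell}\eta^4$.

Each remaining tour has a node with radius in $[|s|/\Phi,\ 2|s|]$. This range is covered by the intervals $[r,2^\ell r]$ with $r=2^{-i\ell}|s|$ and $0\le i\le\lceil\ell^{-1}\log\Phi\rceil$. Since $2^\ell\le1/(8k^2\gamma)$, Lemma 2.2 bounds the number of these tours by $k(2+\ell^{-1}\log\Phi)$.

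With $\ell=1+\lfloor\sqrt{(\log\Phi)/B}\rfloor$, the total is at most
$$(k+1)\sqrt{B\log\Phi}+2^{O(k)},$$
as required.

For $k\le3$, by Lemma 2.6 it remains to bound the number of narrow tours. For $k=2$, Lemma 2.3 does this. For $k=3$ we follow the exchange in [AKTT96]. Suppose there are four narrow tours. Three of them have at most one node on each strand. Choose nodes $v_0,v_1,v_2$ from strands of these three tours, one from each, with $|v_0|$ smallest.

Regroup the four strands of the tours of $v_1$ and $v_2$ into the tour $s,v_1,p,v_2,s$, with a single copy, and a second tour containing their other nodes. The length is unchanged. Now trade that copy for $v_0$. The tour that loses $v_0$ does not become longer, and (3) gives $|v_i-v_0|<|v_i|$ for $i=1,2$. This contradicts optimality. $\square$

**Remark 1** The direct trips to a location can be repacked so that at most one is not full. Hence, for fixed $k$, some optimal cover serves all but $O(1+\sqrt{\log\Phi(p)})$ nodes of every location $p$ by full direct trips.

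## 3 A matching lower bound

**Theorem 3.1** *There is a constant $C=C(d)$ with the following property. If $k\ge4$ and $\log\Phi\ge Ck^32^{(d-1)k/2}$, then there is an instance in $\mathbb R^d$ with a location $p$ such that $\Phi(p)\le\Phi$ and every optimal cover consists of*
$$\Omega\bigl(k^{-1/2}\,2^{(d-1)k/4}\sqrt{\log\Phi}\bigr)$$
*tours, all shared at $p$.*

We start with all nodes at $p$ and move some of them out, one at a time, to rapidly decreasing distances. Each moved node will join the strand whose direction at $p$ is nearest to its own. This lets us steer a strand towards a chosen direction by repeatedly halving the remaining angle. The halving resembles the classical bad example for greedy online matching on a line [KP93].

### 3.1 The instance

Let $p$ be the origin and $s$ a unit vector. In this section, distances between directions are angles. The *polar angle* of a direction is its angle with $s$. Put $q=\lfloor k/2\rfloor-1\ge1$, and let $\ell\ge q$ be an integer.

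For each $\sigma\in\{8^{-1},\dots,8^{-\ell}\}$, choose $M$ directions with polar angles in $[\sigma,2\sigma]$ and mutual angles at least $8\sigma2^{-q}$. Comparing the volume of this belt with that of a cap shows that we may take $M=\lceil c\,2^{(d-1)q}\rceil$ for some $c=c(d)>0$. Call these $M\ell$ directions *targets*, and order them by nonincreasing polar angle. A target of polar angle $\alpha$ makes an angle of at least $4\alpha2^{-q}$ with every earlier target.

For a target $w$ of polar angle $\alpha$, put
$$y_0=\alpha,\qquad y_j=\alpha(2^{-j}+2^{-q})\quad(1\le j<q),\qquad y_q=0.$$
The *group* of $w$ consists of the $q$ directions on the shortest arc from $s$ to $w$ whose angles with $w$ are $y_1,\dots,y_q$. List the groups in order, obtaining directions $w_1,\dots,w_N$ with $N=qM\ell$. Finally, put
$$t=\lceil M\ell/2\rceil,\qquad\mu=8^{-\ell}2^{-q},\qquad\lambda=\mu^2/30.$$

The instance $V_0$ has $kt$ nodes at $p$, among which we name distinct nodes $z_1,\dots,z_N$. We obtain $V_i$ from $V_{i-1}$ by moving $z_i$ to $\lambda^iw_i$. Our instance is $V_N$.

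The *parent* of $z_i$ is $s$ if $w_i$ is first in its group, and is $z_{i-1}$ otherwise.

**Lemma 3.1** *Let $\psi_i$ be the angle between $w_i$ and the direction of the parent of $z_i$. Then $w_i$ makes an angle of at least $\psi_i+\mu$ with the target of every earlier group. The same holds for $s$, unless $s$ is the parent.*

**Proof:** Let $w_i$ be the $j$th direction in the group of a target of polar angle $\alpha$. Then $\psi_i=y_{j-1}-y_j$ and $\alpha2^{-q}\ge\mu$.

If $j<q$, then $\psi_i\le\alpha2^{-j}$. By comparing polar angles, every earlier target is at angle at least $y_j=\alpha(2^{-j}+2^{-q})$ from $w_i$. If $j=q$, then $\psi_i\le3\alpha2^{-q}$, while every earlier target is at angle at least $4\alpha2^{-q}$.

If $j\ge2$, then $q\ge2$, and the angle with $s$ exceeds $\psi_i$ by $\alpha-y_{j-1}\ge\alpha/4\ge\alpha2^{-q}$. $\square$

### 3.2 The optimal covers

Call a cover of $V_i$ *canonical* if it satisfies the following conditions.

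1. It has $t$ tours of $k$ nodes each, and each tour consists of two strands joined by a block of copies.
2. Its nonempty strands correspond to the groups begun so far. Each contains exactly the moved nodes of its group, in order of increasing radius.

Canonical covers exist, and they all have the same length $L_i$. Every block has at least $k-2q\ge2$ copies.

**Lemma 3.2** *For $0\le i\le N$, every cover of $V_i$ of length at most $L_i+8\lambda^{i+1}$ is canonical.*

**Proof:** A noncanonical cover of $V_0$ has more than $t$ tours, so its length is at least $L_0+2$.

Let $i\ge1$ and $r=\lambda^i$, and let $Z$ be a cover of $V_i$ within the stated bound. Move $z_i$ back to $p$ to obtain a cover $Z'$ of $V_{i-1}$. Moving $z_i$ changes the length of any cover by at most $2r$, and in particular $L_i\le L_{i-1}+2r$. So $Z'$ has length at most
$$L_{i-1}+4r+8\lambda r\le L_{i-1}+8r.$$
By induction, $Z'$ is canonical.

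In $Z'$, the node $z_i$ lies in a block of at least two copies. If both of its neighbors are copies, then $Z$ has length $L_{i-1}+2r$. Otherwise one neighbor is a copy, and the other is the first point $a$ after $p$ on a strand, possibly $s$. In this case $Z$ has length $L_{i-1}+e(z_i,a)$.

Let $\psi\le1/2$ be the angle between $w_i$ and $\hat a$. Projecting onto $\hat a$ for the lower bound, and using (2) with $|a|\ge r/\lambda$ for the upper bound, we get
$$r(1-\cos\psi)\le e(z_i,a)\le r(1-\cos\psi+\lambda).$$
Choosing $a$ to be the parent gives a canonical cover. Hence
$$L_i\le L_{i-1}+r(1-\cos\psi_i+\lambda)\le L_{i-1}+r,$$
which rules out the case of two neighboring copies.

If $a$ is not the parent, then either $a=s$ or $\hat a$ is the target of an earlier group. By Lemma 3.1, the length of $Z$ exceeds $L_i$ by at least
$$r\bigl(\cos\psi_i-\cos(\psi_i+\mu)-\lambda\bigr)\ge r(1-\cos\mu-\lambda)\ge r(\mu^2/3-\lambda)=9\lambda r.$$
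This contradicts the bound on $Z$. So $a$ is the parent, and $Z$ is canonical. $\square$

**Proof of Theorem 3.1:** Every optimal cover of $V_N$ is canonical. At least $2t-1$ of its $2t$ strands are nonempty, so all $t$ tours are shared at $p$. Since $\ell\ge q$,
$$\log\Phi(p)=N\log(1/\lambda)\le qM\ell(6\ell+2q+5)\le13qM\ell^2.$$
Take $\ell=\lfloor\sqrt{\log\Phi/(13qM)}\rfloor$, which is at least $q$ when $C$ is large enough. Then $\Phi(p)\le\Phi$ and
$$t\ge M\ell/2=\Omega\bigl(\sqrt{M\log\Phi/q}\bigr).$$
As $M=\Theta(2^{(d-1)k/2})$, the theorem follows. $\square$

**Remark 2** For every $k\ge4$, the construction also works with $q=1$. Every optimal cover then joins $p$ by an edge to every other location. Thus the conjecture of [AKTT96] becomes false if the separation provided by the grid is removed.

### 3.3 The polar grid

**Corollary 3.2** *Fix $k$ and let $\epsilon\to0$. Over all instances on the polar grid of [AKTT96] and all their optimal covers, the maximum number of lateral edges of positive length at a single grid point is $O(1)$ if $k\le3$, and $\Theta(\sqrt{\log(1/\epsilon)})$ if $k\ge4$. For every fixed $k$ and $\epsilon$, it is bounded independently of $n$.*

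**Proof:** Every location $p$ on the grid has $\Phi(p)=O(1/\delta)$, where $\delta=\epsilon/4k$. Theorem 2.1 gives the upper bounds.

For the lower bound, take the planar instance $V_N$ with $\Phi=\delta^{-1/3}$. Since $N\le\lambda^{-N}\le\Phi$, we have $N\delta\le\lambda^{2N}\le\lambda^{N+1}$. Place $s$ at the center of the grid and $p$ at a grid point on the unit circle. Move each $z_i$ to its nearest grid point. Each moves by at most $\delta$, so none lands on $p$, and the length of every cover changes by at most $2N\delta$.

An optimal cover of the grid instance therefore has length at most $L_N+4N\delta$ when measured in $V_N$. It is canonical by Lemma 3.2, so all its tours are shared at $p$. $\square$

## 4 General metric case

Shared tours and $\Phi(p)$ are defined in the same way in any metric space. There the square-root bound fails, even for $k=3$.

**Theorem 4.1** *Let $k\ge3$, $t\ge1$ and $0<\beta\le1$. There is a metric instance with $\Phi(p)=\beta^{-t}$ in which every optimal cover has $t$ tours shared at $p$. If $\beta<1$, its distances are within a factor $(1+\beta)/(1-\beta)$ of those of a set of points on a line.*

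**Proof:** Take a star with center $p$, a leaf $s$ at distance 1, and further leaves at distances $\beta,\beta^2,\dots,\beta^t$. Put $t$ nodes at $p$ and $k-1$ nodes at each further leaf.

Every cover has at least $t$ tours, and hence has length at least $2t+2\sum_i\beta^i$. This value is attained exactly when there are $t$ full tours and each further leaf is entered once. Since $2(k-1)>k$, each tour then serves one leaf and one node at $p$.

For the last assertion, map $p$ to 0 and each leaf to its distance from $p$. $\square$

With $\beta=1$, this shows that no bound in terms of $k$ and $\Phi(p)$ holds in general metrics. With a small fixed $\beta$, it gives $\Omega(\log\Phi(p))$ shared tours in a nearly Euclidean metric. Bounded doubling dimension is therefore not enough for Theorem 2.1.

## 5 Open problems

Our two bounds differ by a polynomial factor in $k$, and they match in this sense only when $\log\Phi$ is exponentially large in $k$. We have not determined the number of shared tours for smaller $\Phi$, for example on the polar grid when $k$ grows and $\epsilon$ is fixed.

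Both proofs also rely on the fact that a detour through a small angle has quadratic cost. It would be interesting to know the growth rate in other normed planes. For the rectilinear norm, where ties are abundant, the answer may depend on whether one asks about some optimal cover or about all of them.
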